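# Quantum speedup for the whole central path, with matching lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, the quantum query complexity of approximating the central path of a convex program with $n$ constraints and $d$ variables. For accuracy $\varepsilon$ in the local norm, one central point costs $\tilde\Theta(d\sqrt n/\varepsilon)$ queries, which is the cost of a single gradient estimate. The whole path costs $\tilde\Theta(n^{3/4}\sqrt{d/\varepsilon})$ queries. Both bounds are capped at $n$. The algorithms allow each constraint any self-concordant barrier of bounded parameter, and the lower bounds already hold for linear programs. Following the logarithmic central path with the approximate Newton steps of Thomas [Tho22] and of Apers and Gribling [AG23] takes $\tilde O(nd)$ queries, and classical algorithms need $\Omega(n)$.

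**Contents.** 1 Introduction. 2 Distance to the central path. 3 Grover search. 4 Uniform sampling. 5 Gradient approximation. 6 Hidden constraints. 7 Improvement procedure. 8 Overall query complexity. 9 Lower bound. Appendices: A Self-concordant barriers. B Quoted results. C Proofs.

## 1 Introduction

We study the minimization of $c^Tx$ over $P=P_1\cap\dots\cap P_n\subseteq\mathbb R^d$, with $n\ge d$. Each closed convex set $P_i$ comes with a $\nu$-self-concordant barrier $f_i$. Here $\nu$ is a fixed constant, on which implied constants may depend. This covers linear constraints, with $f_i(x)=-\ln(a_i^Tx-b_i)$. It also covers convex quadratic constraints, second-order cone constraints, and linear matrix inequalities of bounded size. The central path consists of the points

$$x_t=\arg\min_x\Phi_t(x),\qquad \Phi_t(x)=t\,c^Tx+F(x),\qquad F=\sum_i f_i .$$

A point $x$ *$\varepsilon$-approximates* $x_t$ if $\|x-x_t\|_{x_t}\le\varepsilon$, where $\|w\|_x^2=w^T\nabla^2F(x)w$. The case $c=0$ gives the analytic center.

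The vector $c$ is known. A query to $i$, which may be made in superposition, returns a finite description of $f_i$. For a linear program this is a row query. We normalize so that $B(0,1/R)\subseteq P\subseteq B(0,1)$, $\|c\|_2\le1$ and $t\in[1,R]$. Throughout, $\varepsilon\le1/100$, $L=\ln(nR/\varepsilon)$, and $\tilde O$ hides powers of $L$.

**Theorem 1.1** (Upper bounds)**.** *There are quantum algorithms that, with probability at least $2/3$,*

- *(a) $\varepsilon$-approximate $K$ prescribed points $x_{t_1},\dots,x_{t_K}$ using $\tilde O(d\sqrt{nK}/\varepsilon)$ queries;*
- *(b) output a piecewise constant curve that $\varepsilon$-approximates $x_t$ for every $t\in[1,R]$, using $\tilde O(n^{3/4}\sqrt{d/\varepsilon})$ queries.*

**Theorem 1.2** (Lower bounds)**.** *Let $d\ge2$ and let $n/d$ exceed a large enough constant. Consider linear programs with at most two nonzero coefficients per constraint, the logarithmic barrier, and a suitable $R=n^{O(1)}$. In the worst case, $\varepsilon$-approximating $K$ prescribed central points requires*

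$$\Omega\Big(\min\Big\{n,\ \frac{d\sqrt{nK}}{\varepsilon},\ \frac{n^{3/4}\sqrt{d/\varepsilon}}{\log^{1/4}n}\Big\}\Big)$$

*quantum queries, and $\Omega(n)$ classical queries. Estimating $\nabla F$ at a given point, with error $\varepsilon$ in the dual local norm, requires $\Omega(\min\{n,d\sqrt n/\varepsilon\})$ quantum queries.*

The cost of the whole path is therefore the geometric mean of $n$ and the cost of one gradient. Up to logarithms, the path can be computed without reading all constraints exactly when one gradient can.

Thomas [Tho22] proposed to approximate the central path by combining quantum spectral approximation of the Hessian, which extends [AdW20], with an $\tilde O(d\sqrt n/\varepsilon)$-query gradient estimate. Path following takes $\tilde O(\sqrt n)$ steps, so this leads to $\tilde O(nd)$ queries at constant accuracy [AG23, Section 7.1]. Apers and Gribling solve linear programs in sublinearly many queries by changing the barrier or by using cutting planes. Neither method computes the logarithmic central path.

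They also ask whether the gradient can be estimated more cheaply, and whether queries can be amortized over iterations [AG23, open questions 1 and 3]. For the logarithmic barrier and local-norm accuracy, the theorems above answer no and yes. Other quantum path-following methods depend on condition numbers [Wu+24] or evaluate a potential involving all the constraints [Aug+23; Gri+25]. We know of no earlier sublinear bound in our model, even for the analytic center.

Our algorithm refines all parts of the path together, from coarse to fine, so that one search serves many points. The results concern queries only, and computation between queries is free. In particular, we do not claim a sublinear running time for the whole path. All proofs are collected in Section C.

## 2 Distance to the central path

Write $\|w\|_{i,x}^2=w^T\nabla^2f_i(x)w$, and $h(u)=\min\{u^2,u\}$ for $u\ge0$.

**Definition 2.1** (Distance and divergence)**.** *Let $\delta_i(x,x')$ be the infimum of $\int\|\dot\gamma\|_{i,\gamma}$ over curves $\gamma$ from $x$ to $x'$ in the interior of $P_i$. Put*

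$$\operatorname{dist}(x,x')=\Big(\sum_i\delta_i(x,x')^2\Big)^{1/2},\qquad J_\tau(x)=\langle\nabla\Phi_\tau(x),x-x_\tau\rangle .$$

For a linear constraint, $\delta_i$ is the absolute change in the logarithm of the slack. The function $\operatorname{dist}$ satisfies the triangle inequality. We measure progress by $J_\tau$.

**Proposition 2.2.** *For interior points $x,x'$ and $\tau,\tau'\in[1,R]$:*

1. *Both $\operatorname{dist}(x,x_\tau)^2$ and $\Phi_\tau(x)-\Phi_\tau(x_\tau)$ are at most $J_\tau(x)$, and $J_\tau(0)\le2\nu nR$.*
2. *If $\operatorname{dist}(x,x_\tau)\le1$, then $\|x-x_\tau\|_{x_\tau}\le2\operatorname{dist}(x,x_\tau)$.*
3. *$\operatorname{dist}(x_\tau,x_{\tau'})\le\sqrt{\nu n}\,|\ln(\tau/\tau')|$.*
4. *$\tau|c^T(x-x_\tau)|\le4\sqrt\nu\,\big(\sqrt{nJ_\tau(x)}+J_\tau(x)\big)$.*
5. *$\langle\nabla\Phi_\tau(x'),x-x_\tau\rangle\le J_\tau(x)+J_\tau(x')$.*

## 3 Grover search

Until the final step, costs are expected numbers of queries. The subroutines of Sections 3 to 5 succeed *with high probability*, meaning that their failure probability can be made $e^{-CL}$ for any constant $C$. We call them $e^{O(L)}$ times, so we may analyze the algorithm as if they never failed. Numbers of instances and dimensions are always $e^{O(L)}$. An object indexed by $i$ is understood to be computable from the answer to query $i$ and from known classical data.

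**Proposition 3.1** (Joint search)**.** *All $k$ constraints satisfying a predicate can be listed with $\tilde O(\sqrt{n(k+1)})$ queries, without knowing $k$. Given $K$ predicates, $\tilde O(\sqrt{nK})$ queries suffice to find, for each of them, a constraint satisfying it or to report that there is none.*

The next statement combines search for the large terms with mean estimation for the others, as Heinrich [Hei02] does for scalar sums.

**Proposition 3.2** (Sums of vectors)**.** *Let $v_1,\dots,v_n$ be vectors, and let $V\ge1$ be a known upper bound on $\sum_i\min\{1,\|v_i\|_2^2/\eta^2\}$. Then $\sum_iv_i$ can be estimated with $\ell_\infty$ error $\eta$ using $\tilde O(\sqrt{nV})$ queries.*

## 4 Uniform sampling

We write $A\approx_\lambda B$ if $A/\lambda\preccurlyeq B\preccurlyeq\lambda A$. We need the repeated halving algorithm of [Coh+14], made quantum in [Tho22; AG23], for several sums at once and for summands of any rank.

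**Proposition 4.1.** *Given $K$ sums, each of $n$ positive semidefinite $m\times m$ matrices, a $\approx_2$ approximation of every sum can be computed with $\tilde O(\sqrt{nKm})$ queries in total.*

With $m=1$, this estimates $K$ squared distances within a factor $2$.

When a base point $x$ is fixed, we abbreviate $H_i=\nabla^2f_i(x)$ and $\|\cdot\|_i=\|\cdot\|_{i,x}$, and we put

$$D_i(y)=f_i(x+y)-f_i(x)-\langle\nabla f_i(x),y\rangle,\qquad D=\sum_iD_i .$$

The following ellipsoid contains a sublevel set of $D$ and is wide for few constraints. It is built by the Lewis weight iteration of [CP15], applied to a Huber-type function as in [Jam+24].

**Proposition 4.2** (Enclosing ellipsoid)**.** *Given $x$ and $g>0$ with $|\ln g|=O(L)$, one can compute $M\succ0$ such that, with $r_i=\sqrt{g\operatorname{tr}(M^{-1}H_i)}$,*

$$\sum_ih(r_i)\le9dg,\qquad\text{and}\qquad D(y)\le g\ \Longrightarrow\ \|y\|_M\le36\sqrt g .$$

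*Doing this at $K$ points costs $\tilde O(\sqrt{nKd})$ queries.*

Note that $\|y\|_i\le r_i\|y\|_M/\sqrt g$ for every $y$.

## 5 Gradient approximation

A vector $\tilde\nabla$ estimates $\nabla F(x)$ *with error $\eta$* if $|\langle\tilde\nabla-\nabla F(x),w\rangle|\le\eta\|w\|_x$ for all $w$. Adding $tc$ gives an equally good estimate of $\nabla\Phi_t(x)$.

**Theorem 5.1.** *Let $x^1,\dots,x^K$ be interior points and $\eta\le1$. All the gradients $\nabla F(x^k)$ can be estimated with error $\eta$ using*

- *(a) $\tilde O(d\sqrt{nK}/\eta)$ queries;*
- *(b) $\tilde O\Big(\sqrt{nd\,\big(K+(\sqrt n+\Lambda)/\eta\big)}\Big)$ queries, given a bound $\Lambda\ge\sum_k\operatorname{dist}(x^k,x^{k+1})$.*

Part (a) with $K=1$ is the estimator of [Tho22; AG23]. Part (b) uses a multilevel decomposition in the spirit of [Hei01]. Hessians at different points may be far apart, so each constraint enters the decomposition only at the scale where its own Hessian is stable.

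## 6 Hidden constraints

This section minimizes a known function under constraints that must be searched for. The data are:

- a Euclidean norm $\|\cdot\|$ and a known compact convex set $\mathcal Y\ni0$;
- a known continuous convex function $G$ on $\mathcal Y$ with $G(0)=0$;
- convex $1$-Lipschitz functions $\ell_1,\dots,\ell_n$ with $\ell_i(0)\le-1/2$;
- numbers $0<\alpha\le1/2$ and $\Gamma\ge1$ with $\ln(\Gamma/\alpha)=O(L)$.

Let $\mathcal Z=\{y\in\mathcal Y:\ell_i(y)\le\alpha/2\text{ for all }i\}$. For a large constant $C$, put $\omega=\alpha/(CL)$ and $\beta=\omega/(CL)$. Let $N=2^q$ be the least power of two with $N\ge\sqrt\Gamma/\beta$. Then $(q+3)\beta\le\omega$.

Draw thresholds $\theta_i=\alpha/4-\omega X_i$, where the $X_i$ are independent exponential variables of mean $1$. Define

$$m_i=\ell_i-\theta_i,\qquad\Psi(y)=\sum_i\psi(m_i(y)),\qquad\psi(0)=0,\quad\psi'(m)=\tfrac18\min\{m_+,\beta\},$$

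where $m_+=\max\{m,0\}$. For $s\in[0,2]$, let $y(s)$ minimize over $\mathcal Z$ the function

$$\tfrac12\|y\|^2+\Psi(y)+\tfrac\Gamma2\big(s+G(y)/\Gamma\big)_+^2. \tag{1}$$

**Algorithm 1** LazySolve

1. Draw the thresholds. If one is negative, return $0$. Set $U\leftarrow\emptyset$.
2. For $k=1,\dots,N$, with $2^j$ the largest power of two dividing $k$:
   - minimize (1) at $s=2k/N$, keeping only the penalties and constraints $\ell_i$ with $i\in U$, and call the result $y_k$;
   - list all $i\notin U$ with $m_i(y_k)\ge-(j+2)\beta$, and add them to $U$.
3. Return the minimizer of $\frac12\|y\|^2+\Psi+G$, again keeping only the indices in $U$.

**Proposition 6.1.** *With high probability all thresholds are nonnegative. In that case:*

1. *$\Psi(y)=0$ whenever $\max_i\ell_i(y)\le0$.*
2. *If the minimizer $y^\circ$ of $\frac12\|y\|^2+\Psi+G$ over $\mathcal Z$ satisfies $G(y^\circ)\ge-\Gamma$, then LazySolve returns $y^\circ$.*

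*Running $K$ instances with the same $\alpha$ and $\Gamma$ costs $\tilde O(\sqrt{nK\Gamma}/\alpha)$ queries.*

Dyadic update schedules are familiar from robust interior point methods [LV21]. The analysis of the thresholds uses leave-one-out stability [BE02] and the noise-shifting argument of differential privacy [DR14].

## 7 Improvement procedure

The next procedure divides a bound $g$ on the divergence by $4$. It works even when $g$ is far too large for Newton's method to converge quickly.

Fix $\alpha=1/(C_0L)$ and then $\rho=C_1L\alpha^{-8}$, for large constants $C_0,C_1$. Let $\bar g=\max\{1,g\}$, and let $\pi_i(y)=\inf\{\lambda>0:x+y/\lambda\in P_i\}$. The gauge $\pi_i$ is sublinear, and $\pi_i(y)\le\|y\|_i$ by fact (B2) of Section A. Steps are taken in

$$Q=\{y:\ \|y\|_M\le36\sqrt g,\ \ \pi_i(y)\le1-\alpha/2\text{ for all }i\}.$$

**Algorithm 2** Improve($x,t,g$, mode)

*Require:* an estimate $\tilde\nabla$ of $\nabla\Phi_t(x)$ with error $\alpha^2\min\{1,\sqrt g\}$.

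1. Compute $M$ by Proposition 4.2.
2. List a sample $S$ that contains each $i$ independently with probability
$$p_i=\min\{1,\rho\,d\,h(r_i)/g\}\ \ \text{(mode A)},\qquad p_i=\min\{1,\rho\,r_i^2/g\}\ \ \text{(mode B)}.$$
3. Put $\hat D=\sum_{i\in S}D_i/p_i$ and $G(y)=\alpha^{-1}\big(\langle\tilde\nabla,y\rangle+(1+\alpha)\hat D(y)\big)$.
4. In mode A, obtain $y$ by minimizing $\frac12\|y\|_M^2+G$ over $Q$ with cutting planes, to accuracy $e^{-CL}$ for a large constant $C$. In mode B, obtain $y$ from LazySolve.
5. If $y\in Q$ and a factor-$2$ estimate of $\operatorname{dist}(x,x+y)^2$ is at most $8g$, return $x+y$. Otherwise return $x$.

In mode B, LazySolve uses the norm $\|\cdot\|_M$ and $\Gamma=\bar g/\alpha^2$. The set $\mathcal Y$ is defined like $Q$, but with $i\in S$ only. We take $\ell_i=\pi_i-(1-\alpha)$ if $r_i^2\le g$, and $\ell_i=-1$ otherwise. These functions are $1$-Lipschitz. Every $i$ with $r_i^2>g$ lies in $S$, so $\mathcal Z=Q$ for every sample.

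**Theorem 7.1.** *Let $|\ln g|=O(L)$. The output $x'$ of Improve is interior and satisfies $\operatorname{dist}(x,x')\le4\sqrt g$. For each fixed $\tau$ such that*

$$J_\tau(x)\le g\qquad\text{and}\qquad|\tau-t|\le\alpha\min\{1,\sqrt{g/n}\}\,\tau, \tag{2}$$

*we have $\mathbb P(J_\tau(x')>g/4)=O(\alpha)$, with a constant that depends only on $\nu$. Whether or not (2) holds, $K$ calls with the same $g$ cost*

$$\tilde O(d\sqrt{nK})\ \text{ in mode A},\qquad\tilde O\Big(\sqrt{nK(d\sqrt{\bar g}+\bar g)}\Big)\ \text{ in mode B},$$

*not counting the gradient estimates.*

## 8 Overall query complexity

We measure intervals of parameters on the scale of $\ln t$. Split $[1,R]$ into $O(L/\alpha)$ intervals of length at most $\alpha$, and treat each separately.

Let $g_j=n4^{-j}$. Let $j_0\le0$ be the largest integer with $g_{j_0}\ge2\nu nR$, and let $j_1$ be the least integer with $g_{j_1}\le(\varepsilon/100)^2$.

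**Algorithm 3** Path($I$)

1. Start with the single interval $I$, carrying the point $0$.
2. For $j=j_0,\dots,j_1-1$:
   - estimate the gradients at all current points by Theorem 5.1(b);
   - replace all points $x$ simultaneously by Improve($x,t,g_j$), where $t$ is the left endpoint of the interval, using mode A if $g_j\ge d^2$ and mode B otherwise;
   - if $j\ge0$, halve every interval and give its point to both halves.
3. Return the intervals and their points.

**Proposition 8.1.** *If $n\ge d^2$, Path costs $\tilde O(n^{3/4}\sqrt{d/\varepsilon})$ queries. For each final interval, with probability at least $9/10$, its point is within distance $\varepsilon/100$ of the central point at its left endpoint.*

Theorem 1.1 follows by repetition and a majority rule.

## 9 Lower bound

We press the central path against a polygon, so that it visits the sides one by one and reveals how many copies of each side there are. Polygons with many sides were used by Powell [Pow93] to slow down Karmarkar's algorithm.

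Fix integers $K,\gamma\ge1$ and bits $z_1,\dots,z_K$, and set $z_j=0$ for other $j$. In the plane with coordinates $(u,v)$, take the objective $-u$ and the following constraints:

- for $-2\le j\le K+2$, the constraint $s_j:=v-2ju+j^2\ge0$, repeated $\gamma+z_j$ times;
- the constraint $v\le Y:=1000K^2$, repeated $W:=\gamma Y\lceil C\ln(2K)\rceil$ times, for a large constant $C$.

**Proposition 9.1** (Decoding)**.** *Let $1\le k\le K$ and $t_k=2Wk/(Y-k^2)$. The bit $z_k$ can be computed, without queries, from any $\frac1{10\sqrt\gamma}$-approximation of the central point at $t_k$.*

This construction has $K$ informative sides and about $\gamma K^2$ constraints. With $K\approx\sqrt n$, learning the multiplicities costs about $\sqrt{nK}=n^{3/4}$ queries. Theorem 1.2 uses $\lfloor d/2\rfloor$ independent copies.

# Appendices

## A Self-concordant barriers

We use the following standard facts [NN94, Chapter 2; Nes04, Chapter 4]. The Hessian of an individual $f_i$ may be singular. The points $x$, $x'$ and $x+y$ are interior to $P_i$.

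**(B1)** $|\langle\nabla f_i(x),w\rangle|\le\sqrt\nu\,\|w\|_{i,x}$, and $\langle\nabla f_i(x),x'-x\rangle\le\nu$.

**(B2)** If $\|w\|_{i,x}<1$, then $x+w\in P_i$. If $x\pm w\in P_i$, then $\|w\|_{i,x}\le\nu+2\sqrt\nu$.

**(B3)** With $u=\|y\|_{i,x}$, we have $D_i(y)\ge u-\ln(1+u)\ge h(u)/4$.

**(B4)** $|\nabla^3f_i(x)[v,w,w]|\le2\|v\|_{i,x}\|w\|_{i,x}^2$. Integrating along curves gives, with $\delta=\delta_i(x,x')$,

$$\|w\|_{i,x'}\le e^\delta\|w\|_{i,x},\qquad\|x'-x\|_{i,x}\le e^\delta-1,\qquad|\langle\nabla f_i(x')-\nabla f_i(x),w\rangle|\le(e^\delta-1)\|w\|_{i,x}.$$

## B Quoted results

**Search** [Boy+98]. If an unknown number $m\ge1$ of $n$ items is marked, one of them is found with $O(\sqrt{n/m})$ expected queries.

**Mean estimation** [CHJ22, Theorem 3.4]. Let $X\in\mathbb R^N$ have covariance $\Sigma$, and let $T\ge\log(N/\delta)$. With $\tilde O(T)$ queries and probability $1-\delta$, its mean can be estimated with $\ell_\infty$ error $\sqrt{\operatorname{tr}\Sigma}\,\log(N/\delta)/T$.

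**Matrix Chernoff bound** [Tro12]. Let $A=\sum_iA_i$ with $A_i\succcurlyeq0$, in dimension $e^{O(L)}$. Keep each $A_i$ independently with probability $p_i\ge\min\{1,CL\operatorname{tr}(A^+A_i)\}$, for a large constant $C$, and rescale it by $1/p_i$. With high probability the resulting sum is $\approx_2A$.

**Cutting planes** [Nem95]. Suppose that a convex body $Q\subseteq\mathbb R^d$ contains a ball of radius $a$ and lies in a known ball of radius $b$, and let $f$ be a known convex function on $Q$. The center-of-gravity method makes $O(d\log(2b/(a\zeta)))$ separation calls and finds $y\in Q$ with $f(y)-\min_Qf\le\zeta(\max_Qf-\min_Qf)$.

**Counting** [NW99]. For $B\ge2\gamma+2$, distinguishing Hamming weight $\gamma$ from $\gamma+1$ on $B$ bits takes $\Omega(\sqrt{B\gamma})$ quantum queries.

**Direct products** [LR13, Theorem 1.1, with $\delta=0.81$]. Solving $N$ instances of a possibly partial function with overall success probability $0.9^N$ takes $\Omega(N)$ times its bounded-error quantum query complexity.

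## C Proofs

### Proof of Proposition 2.2

Since $\nabla F(x_\tau)=-\tau c$,

$$J_\tau(x)=\sum_i\int_0^1\|x-x_\tau\|^2_{i,\,x_\tau+s(x-x_\tau)}\,ds\ \ge\ \operatorname{dist}(x,x_\tau)^2$$

by Cauchy–Schwarz. Convexity bounds $\Phi_\tau(x)-\Phi_\tau(x_\tau)$ by $J_\tau(x)$. By (B1), $\|\nabla f_i(0)\|_2\le\nu R$, so $J_\tau(0)\le R+\nu nR$. This proves item 1. Item 2 follows from (B4), because $e^\delta-1\le2\delta$ for $\delta\le1$.

The velocity $dx_t/d\ln t=(\nabla^2F)^{-1}\nabla F$ has local norm at most $\sqrt{\nu n}$, by (B1). Minkowski's integral inequality then gives item 3.

For item 4, let $u_i=\|x-x_\tau\|_{i,x_\tau}$. The left side is at most $\sqrt\nu\sum_iu_i$ by (B1). By (B3) at $x_\tau$ and item 1, $\sum_ih(u_i)\le4J_\tau(x)$. Now use $u\le\sqrt{h(u)}+h(u)$ and Cauchy–Schwarz.

Finally, $\langle\nabla\Phi_\tau(x'),x-x'\rangle\le\Phi_\tau(x)-\Phi_\tau(x')\le J_\tau(x)$. Adding $J_\tau(x')$ gives item 5. □

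### Proof of Proposition 3.1

Search repeatedly for a constraint that is still wanted. In the first task, this is an unlisted constraint satisfying the predicate. In the second, it is a constraint satisfying some predicate that has no witness yet. Stop when a search of $\tilde O(\sqrt n)$ queries finds nothing.

The wanted set only shrinks. So when $m$ constraints remain to be found, at least $m$ are wanted. Finding $k$ constraints therefore costs $O(\sum_{m\le k}\sqrt{n/m})=O(\sqrt{nk})$ in expectation. In the second task $k\le K$. □

### Proof of Proposition 3.2

List the at most $V$ vectors of norm greater than $\eta$, and add them exactly. The remaining sum is the mean of $X=nv_i\mathbf 1[\|v_i\|_2\le\eta]$ for a uniform index $i$. Since $\mathbb E\|X\|_2^2\le n\eta^2V$, mean estimation with $T=\tilde O(\sqrt{nV})$ suffices. □

### Proof of Proposition 4.1

Place the $K$ summands with index $i$ in one block-diagonal matrix $A_i$ of size $Km$, and write $A(S)=\sum_{i\in S}A_i$. Let $S_0=[n]$, and let $S_{l+1}$ keep each element of $S_l$ with probability $1/2$. With high probability the chain reaches $\emptyset$ after $O(L)$ steps. We go back up the chain, starting from the zero matrix.

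Given $\tilde A\approx_2A(S_{l+1})$, put $\sigma_i=\operatorname{tr}((\tilde A+A_i)^+A_i)$ for $i\in S_l$. We have $\frac12A(S_{l+1}\cup\{i\})\preccurlyeq\tilde A+A_i\preccurlyeq3A(S_l)$, and hence

$$\tfrac13\operatorname{tr}(A(S_l)^+A_i)\le\sigma_i\le2\operatorname{tr}\big(A(S_{l+1}\cup\{i\})^+A_i\big).$$

The last trace does not depend on whether $i\in S_{l+1}$, and its sum over $i\in S_{l+1}$ is at most $Km$. Thus $\mathbb E\sum_{i\in S_l}\sigma_i\le4Km$.

Sample $i\in S_l$ with probability $\min\{1,3CL\sigma_i\}$. To do so, draw a uniform number for each index and list the selected indices by Proposition 3.1. This costs $\tilde O(\sqrt{nKm})$ queries. By the matrix Chernoff bound, the rescaled sample approximates $A(S_l)$. □

### Proof of Proposition 4.2

For $M\succ0$, put $w_i=\min\{1,1/r_i\}$ and $T(M)=\sum_iw_iH_i$. If $M\approx_{e^a}M'$, then $T(M)\approx_{e^{a/2}}T(M')$.

Use Proposition 4.1 to compute $M_0\approx_2\sum_iH_i$ and then $M_{k+1}\approx_2T(M_k)$. Let $a_k$ be least such that $M_k\approx_{e^{a_k}}T(M_k)$. For $M_0$ we have $r_i^2\le2dg$, so $a_0=O(L)$. Also

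$$a_{k+1}\le\ln2+\tfrac12(a_k+\ln2).$$

After $O(\log L)$ iterations we obtain $M\approx_9T(M)$. Therefore

$$\sum_ih(r_i)=\sum_iw_ir_i^2=g\operatorname{tr}(M^{-1}T(M))\le9dg.$$

Suppose that $D(y)\le g$ and $\|y\|_M=\lambda\sqrt g$ with $\lambda\ge1$. Then $\|y\|_i\le\lambda r_i$, so $h(\|y\|_i)\ge w_i\|y\|_i^2/\lambda$. Summing and using (B3) gives $4g\ge y^TT(M)y/\lambda\ge\lambda g/9$. Hence $\lambda\le36$. □

### Proof of Theorem 5.1

**(a)** Compute $\tilde H_k\approx_2\nabla^2F(x^k)$ for all $k$. Let $v_i$ be the concatenation of the vectors $\tilde H_k^{-1/2}\nabla f_i(x^k)$. By (B1), $\nabla f_i\nabla f_i^T\preccurlyeq\nu\nabla^2f_i$, so $\sum_i\|v_i\|_2^2\le2\nu dK$. Apply Proposition 3.2 with accuracy $\eta/\sqrt{2d}$ and $V=4\nu d^2K/\eta^2$. Then multiply block $k$ by $\tilde H_k^{1/2}$.

**(b)** Build a balanced binary tree of intervals on $\{1,\dots,K\}$. For a node $I$, let $I^+$ be its parent and $x^I$ its first point, and put

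$$\lambda_i(I)=\sum_{k,\,k+1\in I}\delta_i(x^k,x^{k+1}).$$

Call $i$ *stable* on $I$ if $\lambda_i(I)\le1$. In that case put $b_i(I)=\nabla f_i(x^I)$ and $A_i(I)=\nabla^2f_i(x^I)$. Otherwise set both to zero. For the root, use the conventions $b_i(I^+)=0$ and $\lambda_i(I^+)=1$.

Let $\Delta_i(I)=b_i(I)-b_i(I^+)$. Every constraint is stable on a leaf, so

$$\nabla F(x^k)=\sum_{I\ni k}\sum_i\Delta_i(I). \tag{3}$$

We claim that

$$\Delta_i(I)\Delta_i(I)^T\preccurlyeq O\big(\lambda_i(I^+)^2\big)\,A_i(I). \tag{4}$$

If $i$ is not stable on $I$, then $\Delta_i(I)=0$. If $I$ is not the root and $i$ is stable on $I^+$, use (B4). In the remaining case, $\Delta_i(I)=\nabla f_i(x^I)$ and $\lambda_i(I^+)\ge1$, so (B1) applies.

By (B4), $A(I):=\sum_iA_i(I)\preccurlyeq e^2\nabla^2F(x^k)$ for every $k\in I$. Compute $\tilde A(I)\approx_2A(I)$ at all nodes, using $\tilde O(\sqrt{nKd})$ queries. Let $v_i$ be the concatenation of the vectors $(\tilde A(I)^+)^{1/2}\Delta_i(I)$. By (4) and Cauchy–Schwarz,

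$$\sum_i\|v_i\|_2\le\sum_I\sum_iO(\lambda_i(I^+))\sqrt{\operatorname{tr}(\tilde A(I)^+A_i(I))}\le O(\sqrt d)\sum_I\|\lambda(I^+)\|_2 .$$

The triangle inequality gives $\|\lambda(I)\|_2\le\sum_{k,k+1\in I}\operatorname{dist}(x^k,x^{k+1})$. So the root contributes $\sqrt n$ to the last sum, and each other level contributes at most $2\Lambda$.

Apply Proposition 3.2 with accuracy $\eta'=\eta/(CL\sqrt d)$. Since $\min\{1,a^2\}\le a$ for $a\ge0$, we may take $V=\tilde O(d(\sqrt n+\Lambda)/\eta)$. Multiply block $I$ of the answer by $\tilde A(I)^{1/2}$. By (4), each $\Delta_i(I)$ lies in the range of $\tilde A(I)$. We therefore obtain $\sum_i\Delta_i(I)$ with error $O(\sqrt d\,\eta')$ in the dual local norm of every $x^k$ with $k\in I$. Adding the $O(L)$ terms of (3) gives error at most $\eta$. □

### Proof of Proposition 6.1

Each threshold is negative with probability $e^{-CL/4}$. Item 1 is immediate.

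**The curve moves slowly.** This step holds for arbitrary thresholds. For $y\in\mathcal Z$, put $\lambda=(s+G(y)/\Gamma)_+$. The outer functions in (1) are convex, nondecreasing and differentiable. Hence $y=y(s)$ if and only if, for all $y'\in\mathcal Z$,

$$\langle y,y'-y\rangle+\sum_i\psi'(m_i(y))\big(m_i(y')-m_i(y)\big)+\lambda\big(G(y')-G(y)\big)\ge0. \tag{5}$$

Add these inequalities for $y=y(s)$ and $y'=y(s')$. This gives

$$\|y-y'\|^2+\sum_i\big(\psi'(m_i(y))-\psi'(m_i(y'))\big)\big(m_i(y)-m_i(y')\big)\le(\lambda'-\lambda)\big(G(y)-G(y')\big)\le\frac{\Gamma(s-s')^2}4. \tag{6}$$

For the last step, use $(a'_+-a_+)(a'-a)\ge(a'_+-a_+)^2$. It bounds the middle expression by $\Gamma\big((\lambda'-\lambda)(s'-s)-(\lambda'-\lambda)^2\big)$.

Every term on the left of (6) is nonnegative. In particular, $y(s)$ moves by at most $\beta$ between $s_k=2k/N$ and $s_{k+1}$.

**Correctness.** Assume that the thresholds are nonnegative. Then $y(0)=0$ and $m_i(0)<-(q+3)\beta$ for all $i$.

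Inductively, after round $k$, every $i\notin U$ has $m_i(y(s_k))<-2\beta$. So $m_i(y(s))<-\beta$ for $s\in[s_k,s_{k+1}]$. Near such a point $y(s)$, the penalty of $i$ vanishes and its constraint is slack. By convexity, dropping these indices leaves the minimizer unchanged. Thus $y_{k+1}=y(s_{k+1})$.

The point $y^\circ$ satisfies (5) with $\lambda=1$, and comparison with $0$ shows that $G(y^\circ)\le0$. If $G(y^\circ)\ge-\Gamma$, then $y^\circ=y(s)$ for $s=1-G(y^\circ)/\Gamma\in[1,2]$. All indices outside the final $U$ are inactive near that point, so step 3 returns $y^\circ$.

**Number of listed constraints.** Consider round $k$ with its exponent $j$, and put $s=s_k$ and $s'=s_{k-2^j}$. The integer $k-2^j$ is zero or divisible by $2^{j+1}$. So if $i$ is listed in round $k$, then

$$m_i(y(s'))<-(j+3)\beta\qquad\text{and}\qquad m_i(y(s))\ge-(j+2)\beta. \tag{7}$$

Condition on all thresholds except $\theta_i$. Let $\bar y(\cdot)$ be the curve obtained by deleting the penalty $\psi(m_i)$ while keeping $\mathcal Z$. It does not depend on $\theta_i$. The two objectives are $1$-strongly convex and differ by a $\beta/8$-Lipschitz function, so $\|y(\cdot)-\bar y(\cdot)\|\le\beta/8$. Define the possibly empty interval

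$$\mathcal I=\big(\ell_i(\bar y(s'))-\beta/8,\ \ \ell_i(\bar y(s))-7\beta/8\big].$$

Then (7) implies $\theta_i-(j+3)\beta\in\mathcal I$. On the other hand, $\theta_i\in\mathcal I$ implies

$$m_i(y(s'))<\beta/4\qquad\text{and}\qquad m_i(y(s))\ge3\beta/4. \tag{8}$$

The density of $\theta_i$ is proportional to $e^{\theta/\omega}$ on $(-\infty,\alpha/4]$, and $(j+3)\beta\le\omega$. So the probability of (7) is at most $e$ times the probability of (8).

An index satisfying (8) contributes at least $\beta^2/32$ to the left side of (6). The right side is $\Gamma4^j/N^2\le\beta^24^j$. Hence round $k$ lists at most $32e\cdot4^j$ constraints in expectation.

**Cost.** Run the $K$ instances together and list the union of their new constraints. By Proposition 3.1 and Jensen's inequality, round $k$ costs $\tilde O(2^j\sqrt{nK})$. The sum of $2^j$ over all rounds is at most $N(q+1)=\tilde O(\sqrt\Gamma/\alpha)$. □

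### Proof of Theorem 7.1

Step 5 of Improve guarantees that $x'$ is interior and that $\operatorname{dist}(x,x')\le4\sqrt g$.

**Cost.** In mode A, Proposition 4.2 gives $\sum_ip_i\le9\rho d^2$. In mode B, the inequality $\min\{1,r^2/g\}\le h(r)\sqrt{\bar g}/g$ gives $\sum_ip_i\le9\rho d\sqrt{\bar g}$. Propositions 3.1, 4.1, 4.2 and 6.1 now cover every step except the cutting planes.

We show below that these need $O(dL)$ rounds. A round needs one violated constraint per instance, which costs $\tilde O(\sqrt{nK})$ queries in total. This gives the stated costs.

**Bounds on $Q$.** Let $y\in Q$ and $\|w\|_i<1$. By (B2) and convexity, $x+y\pm\frac\alpha2w\in P_i$. By (B2) again, $\|\cdot\|_{i,x+y}\le O(1/\alpha)\|\cdot\|_i$. So there is $\kappa=O(\alpha^{-2})$ such that, on $Q$,

$$\nabla^2D_i(y)\preccurlyeq\kappa H_i,\qquad|\langle\nabla D_i(y),w\rangle|\le\kappa\min\{1,\|y\|_i\}\,\|w\|_i. \tag{9}$$

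The second bound follows by integrating the first when $\|y\|_i\le1$, and from (B1) otherwise. Indices with $p_i=0$ have $D_i=0$ and can be ignored.

Measure lengths in $\|\cdot\|_M$. Since $r_i\le1+9dg$, the set $Q$ contains a ball of radius $e^{-O(L)}$, and $H_i/p_i\preccurlyeq e^{O(L)}M$. By (9) and (B1), the variation and the Hessian of $G$ on $Q$ are $e^{O(L)}$. Thus $O(dL)$ cutting-plane rounds reach the accuracy required in step 4.

**A comparison point.** Assume (2), and condition on $\tilde\nabla$ and $M$. Put $z=(1-\alpha)(x_\tau-x)$. Then

$$D(z)\le D(x_\tau-x)=\Phi_\tau(x_\tau)-\Phi_\tau(x)+J_\tau(x)\le g,$$

and $\pi_i(z)\le1-\alpha$ for all $i$. By Proposition 4.2, $z\in Q$. Monotonicity of the derivative along the segment from $x_\tau$ to $x$ gives $J_\tau(x+z)\le g$.

In mode A, let $y$ be the point found in step 4. In mode B, condition also on nonnegative thresholds and let $y=y^\circ$. We check at the end that LazySolve returns this point. In both modes,

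$$\langle\nabla G(y)+My,\ y-z\rangle\le g. \tag{10}$$

In mode B the left side is at most $\Psi(z)-\Psi(y)\le0$, by optimality. In mode A, let $\zeta=e^{-CL}$ be the accuracy, and compare $y$ with $y+\sqrt\zeta\,(z-y)$. The Hessian bound shows that the left side is at most $\sqrt\zeta\,e^{O(L)}\le g$.

**The progress inequality.** Write $J'=J_\tau(x+y)$ and define the sampling error

$$\mathcal E(y)=\langle\nabla D(y)-\nabla\hat D(y),\ y-z\rangle .$$

Multiply (10) by $\alpha$ and use $\langle My,z-y\rangle\le\|z\|_M^2/4=O(g)$. This gives

$$\langle\nabla\Phi_\tau(x+y),y-z\rangle+\alpha\langle\nabla D(y),y-z\rangle\le O(\alpha g)+(1+\alpha)\mathcal E(y)+\langle\nabla\Phi_\tau(x)-\tilde\nabla,y-z\rangle .$$

We have $y-z=(x+y-x_\tau)-\alpha(x-x_\tau)$. By Proposition 2.2(5), the first term on the left is at least $(1-\alpha)J'-\alpha g$. By convexity, the second is at least $\alpha(D(y)-g)$.

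For $w\in Q$, (B3) gives $\|w\|_x\le2\sqrt{D(w)}+4D(w)$. Combine this with the accuracy of $\tilde\nabla$. Bound $(\tau-t)c^Tw$ using (2) and Proposition 2.2(4) at $x$ and $x+w$. The result is

$$|\langle\nabla\Phi_\tau(x)-\tilde\nabla,w\rangle|\le O(\alpha^2)\big(D(w)+g\big)+O(\alpha)\big(J_\tau(x+w)+g\big). \tag{11}$$

Apply (11) to $y$ and to $z$. Since $\alpha$ is small, we obtain

$$\tfrac12J'+\tfrac\alpha2D(y)\le O(\alpha g)+(1+\alpha)\mathcal E(y). \tag{12}$$

Let $\xi_i$ be the indicator of $i\in S$, and let $e_i(y)=\langle\nabla D_i(y),y-z\rangle$. Then $\mathcal E=\sum_i(1-\xi_i/p_i)e_i$, and only indices with $p_i<1$ contribute. We will use the elementary inequality

$$\min\{1,u\}(u+v)\le2h(u)+h(v)\qquad(u,v\ge0). \tag{13}$$

**Sampling error in mode A.** Fix $w\in Q$. By (9) and (13),

$$|e_i(w)|\le\kappa\big(2h(\|w\|_i)+h(\|z\|_i)\big).$$

Both norms are at most $36r_i$. So each term of $\mathcal E(w)$ is bounded by $B=O(\kappa g/(\rho d))$. By (B3), the variance is at most $B\sum_i|e_i(w)|=O(B\kappa(D(w)+g))$. Bernstein's inequality gives

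$$\mathcal E(w)=O\big(\kappa\sqrt{L/\rho}\big)\,(D(w)+g)$$

except with probability $e^{-C'dL}$, for any fixed constant $C'$.

The functions $\mathcal E$ and $D$ are $e^{O(L)}$-Lipschitz on $Q$. Take a union bound over a net of size $e^{O(dL)}$, and choose $C_1$ large. With high probability, $\mathcal E(w)\le\alpha^2(D(w)+g)$ for all $w\in Q$. Then (12) gives $J'=O(\alpha g)\le g/4$.

**Sampling error in mode B.** Here we use stability [BE02]. Fix $i$ with $0<p_i<1$, and condition on the other indicators. Let $y^0$ and $y^1$ be the values of $y$ for $\xi_i=0$ and $\xi_i=1$. Put $\Delta=y^0-y^1$ and $u=\|y^0\|_i$.

The two objectives are $1$-strongly convex on the same set $Q$, and they differ by $\frac{1+\alpha}{\alpha p_i}D_i$. Hence

$$\|\Delta\|_M^2\le\frac{1+\alpha}{\alpha p_i}\big(D_i(y^0)-D_i(y^1)\big)\le\frac{2\kappa}{\alpha p_i}\min\{1,u\}\|\Delta\|_i .$$

Also $\|\Delta\|_i^2\le(p_i/\rho)\|\Delta\|_M^2$. It follows that

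$$\|\Delta\|_i\le\frac{2\kappa}{\alpha\rho}\min\{1,u\}\le u .$$

On the segment between $y^0$ and $y^1$, (9) bounds the derivative of $e_i$ in the direction $\Delta$ by $\kappa\|\Delta\|_i(4u+\|z\|_i)$. By (13) and (B3),

$$|e_i(y^0)-e_i(y^1)|\le O\Big(\frac{\kappa^2}{\alpha\rho}\Big)\big(D_i(y^0)+D_i(z)\big)\le\alpha^2\big(D_i(y^0)+D_i(z)\big).$$

The conditional expectation of $(1-\xi_i/p_i)e_i(y)$ equals $(1-p_i)(e_i(y^0)-e_i(y^1))$. The conditional expectation of $D_i(y)$ is at least $(1-p_i)D_i(y^0)$. Summing over $i$ gives

$$\mathbb E\,\mathcal E(y)\le\alpha^2\big(\mathbb E\,D(y)+g\big).$$

Taking expectations in (12), we get $\mathbb EJ'=O(\alpha g)$ and $\mathbb ED(y)=O(g)$. By Markov's inequality, $J'\le g/4$ except with probability $O(\alpha)$.

It remains to check that LazySolve returns $y$. We have

$$-\langle\nabla\Phi_\tau(x),y\rangle=D(y)+\Phi_\tau(x)-\Phi_\tau(x+y)\le D(y)+g .$$

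Together with $\hat D\ge0$ and (11), this gives $-\alpha G(y)\le O(D(y)+J'+g)$. The right side has expectation $O(g)$. So $G(y)\ge-\Gamma$ except with probability $O(\alpha)$, and Proposition 6.1 applies.

**Acceptance.** If $J'\le g/4$, Proposition 2.2(1) gives $\operatorname{dist}(x,x+y)\le\frac32\sqrt g$. Step 5 then accepts $x+y$. □

### Proof of Proposition 8.1

Fix a final interval, and let $\tau$ be its left endpoint. At level $j$, its ancestor has length at most $\alpha\min\{1,\sqrt{g_j/n}\}$. This gives the second condition in (2). Initially $J_\tau(0)\le g_{j_0}$.

There are $O(L)$ levels. By Theorem 7.1, with probability $1-O(\alpha L)\ge9/10$, the point at every level $j$ satisfies $J_\tau\le g_j$. Proposition 2.2(1) then gives the claimed distance.

For the cost, let $K=\max\{1,2^j\}$ be the number of points at level $j$. We have $K\le200\sqrt n/\varepsilon$.

*Gradients.* At a level $j\ge0$, each of the $2^j$ points moves by at most $4\sqrt{g_j}$. So the sum of the distances between consecutive points grows by at most $8\sqrt n$, whether or not the calls make progress. Duplicating points adds nothing to this sum. We may therefore take $\Lambda=O(L\sqrt n)$. The required error is at least $\alpha^2\varepsilon/100$, and Theorem 5.1(b) costs $\tilde O(n^{3/4}\sqrt{d/\varepsilon})$.

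*Mode A.* Here $g_j\ge d^2$ and $n\ge d^2$, so $K\le\sqrt n/d$. Thus $d\sqrt{nK}\le n^{3/4}\sqrt d$.

*Mode B.* Here $\bar g_j\le d^2$ and $K\sqrt{\bar g_j}=\max\{K,\sqrt n\}=O(\sqrt n/\varepsilon)$. Thus

$$nK\big(d\sqrt{\bar g_j}+\bar g_j\big)\le2ndK\sqrt{\bar g_j}=O(n^{3/2}d/\varepsilon).$$

Summing over the levels proves the bound. □

### Proof of Theorem 1.1

**(b)** If $n<d^2$, reading all constraints is within the claimed bound. Otherwise run Path independently $O(L)$ times on each initial interval. With high probability, for every final interval, more than half of the candidates are within distance $\varepsilon/100$ of the central point at its left endpoint. Call these candidates good.

Use Proposition 4.1 to estimate, within a factor $\sqrt2$, all distances between candidates for the same interval. This costs $\tilde O(n^{3/4}/\sqrt\varepsilon)$ queries. For each interval, select a candidate whose estimated distance to more than half of the candidates is at most $\varepsilon/25$. Every good candidate qualifies. Every qualifying candidate is within distance $\sqrt2\,\varepsilon/25$ of a good one.

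By Proposition 2.2(3), the central path moves by at most $\alpha\sqrt{\nu g_{j_1}}\le\varepsilon/100$ on a final interval. So the selected point is within distance $\varepsilon/10$ of $x_t$ throughout the interval. By Proposition 2.2(2), it is an $\varepsilon$-approximation.

**(a)** We may assume $K\le n$. Use the same loop on the $K$ one-point intervals $\{t_k\}$, without halving. Always use mode A, and estimate gradients by Theorem 5.1(a). Each level costs $\tilde O(d\sqrt{nK}/\varepsilon)$. The correctness argument and the selection rule are unchanged.

In both parts, stopping after ten times the bound on the expected cost gives a worst-case query bound with success probability at least $2/3$. □

### Proof of Proposition 9.1

Let $(u,v)$ be the central point at $t_k$. Put

$$w_j=\gamma+z_j,\qquad\lambda=\frac W{Y-v},\qquad q_j=\frac{w_j}{\lambda s_j}.$$

Since $v=s_0>0$, we have $\lambda\ge C\gamma\ln(2K)$. The two stationarity equations say that $\sum_jq_j=1$ and that $\mu:=\sum_jjq_j=t_k/(2\lambda)$. Hence $\mu>0$ and

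$$\mu-k=\frac{k(k^2-v)}{Y-k^2}. \tag{14}$$

**The weights concentrate on $k$.** Let $u'$ be $u$ clipped to $[-2,K+2]$. Choose consecutive constraint indices $a,a+1$ with $a\le u'\le a+1$.

We have $s_j=v-u^2+(u-j)^2$, and $s_a,s_{a+1}>0$. So an index $j$ at distance $m\ge1$ from $\{a,a+1\}$ has $s_j\ge m^2$, and therefore $q_j\le2\gamma/(\lambda m^2)$. For $C$ large, the sum of $(m+1)q_j$ over these indices is at most $0.001$. Consequently

$$q_a+q_{a+1}\ge0.999,\qquad|\mu-a-q_{a+1}|\le0.001,\qquad|\mu-u'|\le1.001. \tag{15}$$

Since $\mu>0$, (15) forces $u>-2$. If $u\ge k+2$, then (15) gives $\mu>k$. But $s_k>0$ then gives $v>k^2$, contradicting (14). Thus $-2<u<k+2$, and $u'=u$.

One of $q_a,q_{a+1}$ is at least $0.4$, so the corresponding slack is at most $5\gamma/\lambda\le1$. It follows that $|v-u^2|\le1$. Using $|u+k|\le4K$ in (14), we get

$$|\mu-k|\le\frac{4|u-k|+1}{999}\le\frac{4|\mu-k|+5.004}{999}.$$

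So $|\mu-k|\le0.006$. By (15), $k\in\{a,a+1\}$ and $q_k\ge0.99$.

Two consequences follow. First, $\sum_{j\ne k}s_k/s_j\le0.021$. Second, the squared local norm of the vector $(0,1)$ is

$$\sum_j\frac{w_j}{s_j^2}+\frac W{(Y-v)^2}\le\frac{2\lambda^2}\gamma,$$

so $s_k\|(0,1)\|_{(u,v)}\le3\sqrt\gamma$.

**Decoding.** Let $(\tilde u,\tilde v)$ be the given approximation, with slacks $\tilde s_j$. Compute

$$Z=\tilde s_k\Big(\frac W{Y-\tilde v}-\sum_j\frac\gamma{\tilde s_j}\Big)=z_k+\sum_{j\ne k}z_j\frac{\tilde s_k}{\tilde s_j}+\tilde s_k\,\partial_v\Phi_{t_k}(\tilde u,\tilde v).$$

The first expression does not involve the unknown bits. Every slack has changed by a factor in $[0.9,1.1]$. The derivative $\partial_v\Phi_{t_k}$ vanishes at $(u,v)$, so Cauchy–Schwarz gives

$$|\partial_v\Phi_{t_k}(\tilde u,\tilde v)|\le\frac1{0.9}\cdot\frac{\|(0,1)\|_{(u,v)}}{10\sqrt\gamma}.$$

Thus $|Z-z_k|\le\frac{1.1}{0.9}(0.021+0.3)<\frac12$. Rounding $Z$ gives $z_k$. □

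### Proof of Theorem 1.2

**The instances.** Let $d'=\lfloor d/2\rfloor$ and $m=\lfloor(n-2)/d'\rfloor$. For a large constant $C_2$, put

$$\gamma=\Big\lfloor\min\Big\{\frac{d'}{10^4\varepsilon^2},\ \frac m{C_2}\Big\}\Big\rfloor\ge1 .$$

Let $K'\ge1$ be the largest integer with $K'\le K$ and $C_2\gamma K'^2\ln(2K')\le m$.

Take $d'$ copies of the planar construction, each with $K'$ bits, on disjoint pairs of variables. Give each copy $m$ positions. Its constraints of known multiplicity occupy at most $m/2$ of them. Each bit $z_j$ receives a block of $B=\lfloor m/(2K')\rfloor\ge2\gamma+2$ positions, and $\gamma+z_j$ unknown positions in this block hold the constraint $s_j\ge0$.

If $d$ is odd, two further constraints bound the last variable. All other positions hold the vacuous constraint $0\le1$, whose barrier is zero. A query to the program is thus simulated by a query to one of $N=d'K'$ independent counting instances.

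Each polygon contains the ball of radius $1/2$ around $(0,1)$. Its diameter and the parameters $t_k$ are polynomial in $n$. A translation and a rescaling give the normalization of Section 1 with $R=n^{O(1)}$, and they preserve local norms.

**Reduction to counting.** The function $\Phi_t$ separates over the copies, and squared local errors add. In an $\varepsilon$-approximation of $x_{t_k}$, at most $100\gamma\varepsilon^2\le d'/100$ copies have error greater than $1/(10\sqrt\gamma)$. By Proposition 9.1, approximating the $K'$ central points therefore reveals all but $N/100$ of the bits.

Guess the set of wrong bits uniformly among the at most $1.06^N$ possibilities. For $N\ge100$, this recovers all bits with probability at least $\frac23\,1.06^{-N}\ge0.9^N$, so the direct product theorem applies. For $N<100$ no bit is wrong, and the counting bound applies directly. In both cases the number of queries is

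$$\Omega\big(N\sqrt{B\gamma}\big)=\Omega\big(\sqrt{ndK'\gamma}\big).$$

If the second term determines $\gamma$, this is $\Omega(n)$. Otherwise it is $\Omega(d\sqrt{nK'}/\varepsilon)$. In that case either $K'=K$, or maximality gives $K'=\Omega\big(\varepsilon\sqrt n/(d\sqrt{\log n})\big)$. These are the three terms of the stated bound.

**Classical algorithms.** Use one planar copy with $\gamma=K'=1$ and a block of $\Omega(n)$ positions, and confine the other variables to a box. The central point distinguishes Hamming weight $1$ from $2$ in the block. This takes $\Omega(n)$ classical queries.

**One gradient.** For each coordinate $j$, hide $\gamma+z_j$ copies of $x_j\ge-1$ in a block of $\lfloor n/(2d)\rfloor$ positions, and add $\gamma$ known copies of $x_j\le1$. Then $\nabla F(0)=-z$ and $\nabla^2F(0)\preccurlyeq3\gamma I$. Rounding an estimate with error $\varepsilon$ reveals all but $12\gamma\varepsilon^2\le d/100$ of the bits. The same counting argument gives $\Omega(\sqrt{nd\gamma})=\Omega(\min\{n,d\sqrt n/\varepsilon\})$ queries. □
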